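\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\br{{\bm r}}
\def\bk{{\bm k}}
\def\bA{{\bm A}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title[Symmetry Breaking and Auxiliary Products]{Symmetry Breaking and the Number of Auxiliary Products for Symmetry-Adapted $n$-Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

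\begin{document}

\begin{abstract}
We ask whether the product basis of the atomic cluster expansion can be evaluated with fewer auxiliary products if the intermediate results may break the rotation symmetry. We count the nonscalar multiplications of division-free algorithms, for a fixed correlation order $\nu\ge3$ and total degree $D\to\infty$. At even order the known recursive evaluation is optimal up to a constant factor among all such algorithms. At odd order it is optimal in this sense among those that respect the symmetry, but breaking the symmetry saves a factor of at least $D^{1/5}$, and at most $D$, at the price of extra additions. At order three the saving is at most $D^{1/2}\log D$. In particular, the bispectrum on the circle takes asymptotically one multiplication per entry, whereas symmetric algorithms need two.
\end{abstract}

\maketitle

\section{Introduction}

A rotation-invariant model is usually evaluated through intermediate quantities that transform in a controlled way under rotations. This makes invariance of the result automatic. It is also a restriction on the algorithm, since only the result is required to be invariant. This paper determines when that restriction has a cost in one basic task.

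The task comes from the atomic cluster expansion (ACE) \cite{Drautz,Dusson}, which writes a property of a particle configuration as
\begin{equation}\label{eq:ace}
  \varphi=\sum_{\bk}c_\bk\bA_\bk,\qquad \bA_\bk=\prod_t A_{k_t}.
\end{equation}
Each one-particle feature $A_k$ carries an angular frequency, and only products whose frequencies add up to zero occur. The recursive evaluator of \cite{Dusson,PACE} obtains each $\bA_\bk$ by multiplying two shorter products. These are in general not invariant and have to be computed as \emph{auxiliary nodes}.

Kaliuzhnyi and Ortner \cite{KO} analysed how many such nodes are inserted. For particles in dimension $d\le3$, correlation order at most $\nu$ and degree at most $D$, their generalized heuristic uses
\begin{equation}\label{eq:KO}
  O\big(D^{d\lceil\nu/2\rceil}\big)
\end{equation}
of them. They also observed that on the circle, at order three, no insertion rule can do better than one auxiliary node for each independent basis function. The cubic basis, which is the bispectrum, then costs two multiplications per entry. We know of no published improvement of \eqref{eq:KO}. Recent accelerations such as \cite{BLD,Mathe} reorganize the contraction or compute fewer invariants.

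All intermediate results in these graphs are monomials. We allow arbitrary linear combinations of earlier results and count multiplications, as is customary in algebraic complexity \cite{BCS}. Linear combinations that respect the rotation symmetry turn out not to improve the order of \eqref{eq:KO}. For combinations that mix different frequencies the answer depends on parity. They gain at most a constant factor when $\nu$ is even, and they gain a power of $D$ when $\nu$ is odd.

The new algorithm combines two ideas of different origin. One is to form a single product of two sums and subtract unwanted terms that are shared by many outputs, as in Winograd's inner product algorithm \cite{Winograd} and Pan's aggregation method \cite{Pan}. The other comes from the Sum-Index problem in communication complexity (see \cite{KUV} for an account). There one player knows $z$ and $a$, another knows $z$ and $b$, and a referee who knows $a$ and $b$ must find $z_{a+b}$ from one message of each player. Sublinear protocols go back to Pudl\'ak, R\"odl and Sgall \cite{PRS} and Ambainis \cite{Ambainis}. Babai, G\'al, Kimmel and Lokam \cite{BGKL} and Ambainis and Lokam \cite{AL} obtained power savings for elementary abelian $2$-groups. We show that protocols that are linear over $\mathbb C$ remove auxiliary products. In the opposite direction, we show that at order three an analogue of the square-root lower bound for Sum-Index \cite{BGKL,PRS} holds, up to a logarithm, for all division-free algorithms, whether or not they come from a protocol.

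\section{The ACE Model}

\subsection{Background: The Product Basis}
Given particles $\br_j$ and a one-particle basis $\phi_k$, one sets $A_k=\sum_j\phi_k(\br_j)$. We consider the three settings of \cite{KO}. In each of them we write $k=(\lambda,m)$, and call $m\in\mathbb Z$ the \emph{charge} and $\lambda$ the \emph{label} of $A_k$.
\[
\begin{array}{c|c|c|c|c}
 G & d & \phi_k & \lambda & \deg k\\ \hline
 \mathbb T & 1 & e^{im\theta} & \text{a single label} & |m|\\
 SO(2) & 2 & R_n(r)e^{im\theta} & n\ge0 & n+|m|\\
 O(3) & 3 & R_n(r)Y_l^m(\hat\br) & (n,l),\ n\ge 0,\ l\ge|m| & n+l
\end{array}
\]
As in the recursive evaluator, the $A_k$ are treated as independent indeterminates. Those of degree at most $D$ are our variables. There are $O(D^d)$ of them, with $O(D^{d-1})$ different labels.

The \emph{order} of a monomial is its number of factors. Its \emph{degree} and \emph{charge} are the sums of those of its factors. A rotation about the origin, or about the $z$-axis if $d=3$, multiplies a monomial of charge $m$ by $e^{im\theta}$.

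Let $\cK=\cK_G(\le\nu,D)$ be the set of monomials of order between $2$ and $\nu$, degree at most $D$ and charge zero. For $G=O(3)$ we also require $\sum_t l_t$ to be even. We call the elements of $\cK$ \emph{targets}. They are the nonlinear terms of \eqref{eq:ace}; for $O(3)$ they are the products from which the invariants are assembled. For fixed $\nu$ we have $\#\cK=\Theta(D^{d\nu-1})$ \cite{KO}. A target is \emph{independent} if it is not a product of two shorter monomials that satisfy the same symmetry constraints.

\subsection{Evaluation Schemes}
Let $V_0$ be the complex span of $1$ and the variables.

\begin{definition}
A \emph{scheme} is a sequence of polynomials $g_1,\dots,g_M$ such that each $g_i$ is a product of two elements of $V_0+\spn(g_1,\dots,g_{i-1})$, and such that
\[
  V:=V_0+\spn(g_1,\dots,g_M)
\]
contains every target. Its number of \emph{auxiliary products} is $M-\#\cK$. The scheme is \emph{symmetric} if $V$ is invariant under the rotations above, or equivalently if $V$ is spanned by polynomials that each have a single charge.
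\end{definition}

Thus a scheme is a division-free arithmetic circuit in which linear operations are not counted. Since the targets are linearly independent modulo $V_0$, we always have $M\ge\#\cK$. We write
\[
  \aux_G(\nu,D)\qquad\text{and}\qquad\aux^{\rm sym}_G(\nu,D)
\]
for the least number of auxiliary products over all schemes and over symmetric schemes.

A computational graph in the sense of \cite{KO} is a symmetric scheme, and its auxiliary products are its auxiliary nodes. Schemes built from Clebsch--Gordan couplings of complex spherical components are symmetric as well.

Throughout, $\nu\ge3$ is fixed, $G$ is any of the three groups, and $D\to\infty$. Implied constants and the constants $c,C>0$ may depend on $\nu$.

\section{Summary of Main Results}

\subsection{Where the Recursion Is Optimal}
We first show that cancellation alone does not improve on \eqref{eq:KO}.

\begin{theorem}[Symmetric schemes]\label{th:sym}
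For every fixed $\nu\ge3$,
\[
  \aux^{\rm sym}_G(\nu,D)=\Theta\big(D^{d\lceil\nu/2\rceil}\big).
\]
Moreover, $\aux^{\rm sym}_{\mathbb T}(3,D)$ equals the number of independent targets of order three, which is $D^2/8+O(D)$.
\end{theorem}

At even order the symmetry assumption can be dropped.

\begin{theorem}[Even order]\label{th:even}
For every fixed even $\nu\ge4$,
\[
  \aux_G(\nu,D)=\Theta\big(D^{d\nu/2}\big).
\]
\end{theorem}

\subsection{A Scheme That Breaks the Symmetry}
Let $\nu=2h+1$. A target of order $\nu$ can be written as $PP'z$, where $P,P'$ are monomials of order $h$ and $z$ is a variable. The bound \eqref{eq:KO} is the cost of storing the products $Pz$. Suppose instead that $z=\alpha+\beta$ for two linear forms $\alpha,\beta$. Then
\begin{equation}\label{eq:key}
  PP'z=(P+P')(P\alpha+P'\beta)-P^2\alpha-P'^2\beta .
\end{equation}
This takes one multiplication once $P\alpha$, $P^2\alpha$, $P'\beta$ and $P'^2\beta$ are known. It is therefore enough to choose $\alpha$ from a small space that depends only on the charge of $P$, and $\beta$ from a small space that depends only on the charge of $P'$.

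Put $\Gamma=\mathbb Z/(2D+1)\mathbb Z$. Lemma~\ref{lem:split} below supplies lists $\cF_a,\cG_b$ ($a,b\in\Gamma$) of linear forms in variables $(z_c)_{c\in\Gamma}$, of total length $O(D^{9/5})$, such that
\[
  z_{-a-b}=\alpha_{ab}+\beta_{ab},\qquad \alpha_{ab}\in\spn\cF_a,\quad\beta_{ab}\in\spn\cG_b .
\]
Let $z^\lambda_c$ be the variable with label $\lambda$ and charge congruent to $c$, or zero if there is none. Let $\cP_a$ be the set of monomials of order $h$ and degree at most $D$ whose charge is congruent to $a$.

\begin{algorithm}
\DontPrintSemicolon
\caption{Evaluation of the product basis at order $\nu=2h+1$}\label{alg:odd}
Compute all monomials of order at most $h$ and degree at most $D$, and from them all targets of order at most $2h$\;
\For{$a\in\Gamma$, $P\in\cP_a$, every label $\lambda$ and $f\in\cF_a\cup\cG_a$}{
  compute $P\cdot f(z^\lambda)$ and then $P\cdot\big(Pf(z^\lambda)\big)$\;
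}
\For{every target of order $\nu$}{
  write it as $PP'z^\lambda_{-a-b}$ with $P\in\cP_a$ and $P'\in\cP_b$\;
  evaluate \eqref{eq:key} with $\alpha=\alpha_{ab}(z^\lambda)$ and $\beta=\beta_{ab}(z^\lambda)$\;
}
\end{algorithm}

\begin{theorem}[Odd order]\label{th:odd}
For every fixed odd $\nu\ge3$ and large $D$,
\[
  c\,D^{d(\nu+1)/2-1}\le\aux_G(\nu,D)\le C\,D^{d(\nu+1)/2-1/5}.
\]
Algorithm~\ref{alg:odd} attains the upper bound. It can be carried out with at most
$4\,\#\cK+O\big(D^{d(\nu+1)/2}\log^2D\big)$ additions, subtractions and multiplications by constants.
\end{theorem}

Together, the three theorems answer our question.

\begin{corollary}
For fixed $\nu\ge3$, the ratio $\aux_G(\nu,D)/\aux^{\rm sym}_G(\nu,D)$ tends to zero if and only if $\nu$ is odd. For $G=\mathbb T$ and $\nu=3$, the $D^2/8+O(D)$ targets can be computed with $D^2/8+O(D^{9/5})$ multiplications, whereas the best symmetric scheme takes $D^2/4+O(D)$.
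\end{corollary}

\subsection{The Limit of the Saving at Order Three}
The lower bound in Theorem~\ref{th:odd} is a dimension count. At order three it is not sharp.

\begin{theorem}[Order three]\label{th:three}
For large $D$,
\[
  \aux_G(3,D)\ge c\,\frac{D^{2d-1/2}}{\log D}.
\]
\end{theorem}

The proof turns an arbitrary family of auxiliary quadrics into a symmetric one in $O(\log D)$ steps. The number of targets lost in each step is controlled by the linear relations among multiples of the quadrics.

\begin{remark}
For the bispectrum on the circle we obtain
\[
  cD^{3/2}/\log D\le\aux_{\mathbb T}(3,D)\le CD^{9/5}.
\]
Algorithm~\ref{alg:odd} accepts any Sum-Index protocol over $\Gamma$ that is linear over $\mathbb C$. If each player sends $s$ linear forms, it gives $\aux_{\mathbb T}(3,D)=O(sD)$. Raising the exponent $3/2$ would therefore also improve the square-root lower bound for these protocols.
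\end{remark}

\section{Conclusions}
Among symmetric schemes, the recursive evaluator of \cite{KO} uses the right number of auxiliary products up to a constant factor. At even order it does so among all schemes. At odd order, intermediate results that mix charges lower the exponent. We have not determined the optimal exponent for any odd order, and our lower bounds do not cover circuits with divisions.

The saving concerns nonscalar multiplications only. It changes the leading term of their total number for the bispectrum on the circle, and a lower-order term in the other cases. Algorithm~\ref{alg:odd} uses more additions than the recursive evaluator, and its advantage is asymptotic. We make no claim about its running time or numerical stability at the degrees used in practice.

\section{Proofs}

\subsection{Splitting a Variable}
The following lemma is a linear Sum-Index protocol, and serves here only as a tool. Its proof adapts the use of low-degree polynomials on sets of small size, followed by a covering argument, from \cite{BGKL,AL}. We have not tried to find the best exponent.

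\begin{lemma}\label{lem:split}
Let $\Gamma$ be an abelian group of order $q$. There are lists $\cF_a,\cG_b$ $(a,b\in\Gamma)$ of linear forms in $(z_c)_{c\in\Gamma}$, of total length $O(q^{9/5})$, and decompositions $z_{-a-b}=\alpha_{ab}+\beta_{ab}$ with $\alpha_{ab}\in\spn\cF_a$ and $\beta_{ab}\in\spn\cG_b$.

All forms in the lists can be evaluated with $O(q^2\log^2q)$ linear operations. The same number suffices to form all the combinations $\alpha_{ab},\beta_{ab}$ from arbitrary values assigned to the list entries.
\end{lemma}

\begin{proof}
We may assume that $q$ is large. Let $s=\lfloor(\log_2q)/20.2\rfloor$ and $t=3s$, and let $\Omega$ be a set of size $26s$. Let $\cT$ be the set of ordered partitions $(Y,C,Z)$ of $\Omega$ with $|Y|=|Z|=10s$ and $|C|=2t$. For the binary entropy $H$ we have
\begin{gather*}
  20.26<26H(\tfrac3{13})<20.27,\qquad 26H(\tfrac3{26})<13.5,\\
  16\big(H(\tfrac38)-H(\tfrac3{16})\big)>4.13 .
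\end{gather*}
In particular $\#\cT=\binom{26s}{6s}\binom{20s}{10s}$ satisfies $2^{40s}\le\#\cT\le2^{40.3s}\le q^2$.

\emph{An identity.} Take variables $\zeta_C$ indexed by the $2t$-subsets of $\Omega$. For $|J|\le t$, with $J$ disjoint from $Z$ and from $Y$ respectively, define
\[
  f_{Z,J}=\sum_{C'\supseteq J,\ C'\cap Z=\emptyset}\zeta_{C'},\qquad
  g_{Y,J}=\sum_{C'\setminus Y=J}\zeta_{C'} .
\]
The polynomial $p(j)=\binom{j-t}{t}=\sum_{i=0}^t\binom{-t}{t-i}\binom ji$ vanishes for $t\le j<2t$, and $p(2t)=1$. Hence, for $(Y,C,Z)\in\cT$,
\begin{equation}\label{eq:split}
\begin{split}
  \sum_{J\subseteq C,\,|J|\le t}\binom{-t}{t-|J|}f_{Z,J}
  &=\sum_{C'\subseteq Y\cup C}p(|C'\cap C|)\,\zeta_{C'}\\
  &=\zeta_C+\sum_{J\subseteq C,\,|J|<t}p(|J|)\,g_{Y,J}.
\end{split}
\end{equation}
So $\zeta_C$ is a combination of forms attached to $Z$ and forms attached to $Y$.

\emph{Covering the group.} Choose $a_0$, $b_0$ and $\gamma_i$ ($i\in\Omega$) independently and uniformly in $\Gamma$, and write $\gamma(S)=\sum_{i\in S}\gamma_i$. Put
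\[
  a(Z)=a_0+\gamma(Z),\quad b(Y)=b_0+\gamma(Y),\quad c(C)=\gamma(C)-\gamma(\Omega)-a_0-b_0 .
\]
These add up to zero on $\cT$. Substitute $\zeta_C=z_{c(C)}$, append $f_{Z,J}$ to $\cF_{a(Z)}$, and append $g_{Y,J}$ to $\cG_{b(Y)}$. By \eqref{eq:split}, this gives the required decomposition for every pair $(a(Z),b(Y))$ that arises from $\cT$.

Fix $(a,b)$, and let $\xi$ count the partitions that give this pair. Then $\mathbb E\xi=\#\cT/q^2\le1$. Two different partitions both give $(a,b)$ with probability
\[
  q^{-2}\,\mathbb P\big(\gamma(Z)=\gamma(Z'),\ \gamma(Y)=\gamma(Y')\big).
\]
In these two equations each $\gamma_i$ has coefficient vector $0$, $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. If two nonparallel vectors occur, they form a basis of $\mathbb Z^2$, and the equations hold with probability $q^{-2}$. Otherwise the partitions have one of their three classes in common, and the probability is $q^{-1}$. At most $3\cdot2^{20s}\le3q$ partitions share a class with a given one. Therefore
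\[
  \mathbb E\xi^2\le(1+3+1)\,\mathbb E\xi,\qquad
  \mathbb P(\xi>0)\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}\ge\frac{\#\cT}{5q^2}.
\]
Repeat the construction independently $\lceil15q^2\ln q/\#\cT\rceil$ times. With probability at least $1-1/q$, every pair $(a,b)$ is covered. We fix such an outcome, and one covering partition for each pair.

\emph{Length of the lists.} We have $\#\cT=\binom{26s}{10s}\binom{16s}{6s}$. One repetition therefore contributes at most
\[
  2\binom{26s}{10s}\sum_{i\le3s}\binom{16s}{i}\le2(16s+1)\,2^{-4.13s}\,\#\cT=O\big(q^{-0.204}\log q\big)\,\#\cT
\]
forms. The total is $O(q^{1.796}\log^2q)=O(q^{9/5})$.

\emph{Linear operations.} Let $\mathcal D$ be a downward closed family of subsets of $\Omega$, with a value attached to each member. The sums over all subsets of each member, or over all its supersets in $\mathcal D$, can be computed with $26s\,\#\mathcal D$ additions by processing one element of $\Omega$ at a time. This is Yates's algorithm in the trimmed form of \cite{BHKK}.

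For fixed $Z$, apply it to the subsets of $\Omega\setminus Z$ of size at most $6s$, of which there are $O\big(\binom{16s}{6s}\big)$. This yields all $f_{Z,J}$. It also yields the left-hand side of \eqref{eq:split} for all $C$, from arbitrary values of the $f_{Z,J}$. The last sum in \eqref{eq:split} is treated in the same way for fixed $Y$. Finally, for fixed $J$, the values $g_{Y,J}$ for all $Y$ are subset sums on $\Omega\setminus J$. Over all $J$ they cost $O(s\,2^{26s}2^{13.5s})$ additions. One repetition thus takes $O(s\,\#\cT)$ operations, and all of them take $O(q^2\log^2q)$.
\end{proof}

\subsection{Complexity of the Schemes}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:sym} and~\ref{th:even}]
There are $O(D^{d\lceil\nu/2\rceil})$ monomials of order at most $\lceil\nu/2\rceil$ and degree at most $D$. Each costs at most one multiplication, and every target is a product of two of them. This symmetric scheme recovers the bound \eqref{eq:KO} of \cite{KO}.
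\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:odd}]
A monomial of degree at most $D$ has its charge in $[-D,D]$, so its residue in $\Gamma$ determines the charge. An element of $\cP_a$ is thus determined by $h-1$ of its factors and the label of the last one. Hence $\#\cP_a=O(D^{dh-1})$, uniformly in $a$.

Line 1 of Algorithm~\ref{alg:odd} uses $O(D^{dh})$ auxiliary products. The first loop uses
\[
  O\big(D^{dh-1}\cdot D^{d-1}\cdot D^{9/5}\big)=O\big(D^{d(h+1)-1/5}\big).
\]
The quantities $P\alpha$, $P^2\alpha$, $P'\beta$, $P'^2\beta$ in \eqref{eq:key} are linear combinations of its results. The second loop therefore uses exactly one multiplication per target.

To count linear operations, number the elements of each $\cP_a$. For a fixed position in this numbering and a fixed label, two applications of the last assertion of Lemma~\ref{lem:split} give the four quantities for all $a$ and $b$. There are $O(D^{d(h+1)-2})$ choices of position and label, so this costs $O(D^{d(h+1)}\log^2D)$. That bound also covers the evaluation of the forms $f(z^\lambda)$. Formula \eqref{eq:key} adds four operations per target.
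\end{proof}

\subsection{Reduction to Multilinear Algebra}\label{sec:reduction}
Let $L=\lfloor D/(3\nu^4)\rfloor$, $R=L^{d-1}$ and $N=LR$. We fix $R$ labels: for $SO(2)$ those with $1\le n\le L$, and for $O(3)$ those with $1\le n\le L$ and $l=2(\nu^3L+j)$, $1\le j\le L$. Let $X_i$ be the span of the variables with these labels and with charges in the ranges
\begin{align*}
  (\nu^2+i-1)L&<m\le(\nu^2+i)L &&(1\le i<\nu),\\
  (\nu-1)\nu^2L&<-m\le\nu^3L &&(i=\nu).
\end{align*}
These ranges are disjoint, $\dim X_i=N$ for $i<\nu$, and $\dim X_\nu=\nu^2N$. For $S\subseteq[\nu]$ let $X_S=\bigotimes_{i\in S}X_i$, viewed as a space of polynomials, and let $S^c=[\nu]\setminus S$.

A sum of one charge from each of the first $\nu-1$ blocks lies in $\big((\nu-1)\nu^2L,\nu^3L\big]$. A sum over fewer of these blocks lies below that interval. So $X_S$ has no monomial of charge zero if $\emptyset\ne S\ne[\nu]$, and the part $I$ of $X_{[\nu]}$ of charge zero has
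\[
  \dim I=N^{\nu-1}R .
\]
All our variables have degree at most $3\nu^3L$, and even $l$ if $d=3$. Hence every monomial of $I$ is a target.

\begin{lemma}\label{lem:reduction}
Given a scheme with $\sigma$ auxiliary products, there are subspaces $W_S\subseteq X_S$ for $\emptyset\ne S\ne[\nu]$, with $\dim W_S\le\sigma$ whenever $|S|\ge2$, such that
\begin{equation}\label{eq:contain}
  I\subseteq\sum_{\emptyset\ne S\ne[\nu]}W_S\otimes W_{S^c}.
\end{equation}
If the scheme is symmetric, then each $W_S$ is graded by charge.
\end{lemma}

\begin{proof}
Let $\pi_S$ keep the monomials of a polynomial that lie in $X_S$ and discard the rest. Put $W_S=\pi_SV$. If $2\le|S|<\nu$, then $\pi_S$ vanishes on $V_0+\spn\cK$, which has codimension at most $\sigma$ in $V$. This gives the dimension bound. Next,
\[
  \pi_{[\nu]}(uv)=\sum_{S\subseteq[\nu]}\pi_S(u)\,\pi_{S^c}(v).
\]
The terms with $S=\emptyset$ and $S=[\nu]$ are scalar multiples of $\pi_{[\nu]}v$ and $\pi_{[\nu]}u$. By induction along the scheme, $\pi_{[\nu]}V$ lies in the right-hand side of \eqref{eq:contain}, and it contains $I$. The last assertion holds because $\pi_S$ commutes with rotations.
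\end{proof}

\subsection{Lower Bounds by Counting Dimensions}
Write $h=\lfloor\nu/2\rfloor$. The sum in \eqref{eq:contain} has fewer than $2^{\nu-1}$ distinct terms, one for each pair $\{S,S^c\}$.

\begin{proof}[Completion of the proof of Theorem~\ref{th:sym}]
In each pair let $S$ be a largest member, so that $|S|\ge2$ and $|S^c|\le h$. The part of $X_{S^c}$ of any given charge has dimension $O(N^{h-1}R)$. Since $W_S$ is graded, the part of $W_S\otimes W_{S^c}$ of charge zero has dimension $O(\sigma N^{h-1}R)$. Comparison with $\dim I$ gives $\sigma\ge cN^{\nu-h}$, which is the required lower bound.

Now let $G=\mathbb T$ and $\nu=3$. The independent cubic targets are those without a factor $A_0$. There are $2\sum_{j\le D/2}\lfloor j/2\rfloor=D^2/8+O(D)$ of them. One auxiliary node for each of them suffices, and the other targets need none.

Conversely, take a symmetric scheme with $\sigma$ auxiliary products and set $A_0=0$. Let $W=\bigoplus_mW_m$ be the space of quadratic components of the elements of $V$, graded by charge. Quadratic targets have charge zero, so $\sum_{m\ne0}\dim W_m\le\sigma$. By the induction used in Lemma~\ref{lem:reduction}, all cubic components lie in $\sum_{m\ne0}A_mW$. Those of charge zero lie in $\sum_{m\ne0}A_mW_{-m}$. This space has dimension at most $\sigma$ and contains every independent cubic target.
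\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{th:even} and~\ref{th:odd}]
Map $X_\nu$ to $\mathbb C^R$ by sending each variable to the unit vector of its label. Let
\[
  \Phi:X_{[\nu]}\to X_{[\nu-1]}\otimes\mathbb C^R
\]
be the induced map. It is injective on $I$, because the forgotten charge is determined by the others. In each pair let $S$ be the member that does not contain $\nu$. Then
\begin{equation}\label{eq:two}
  \dim\Phi(W_S\otimes W_{S^c})\le\min\big\{N^{\nu-1-|S|}R\dim W_S,\ N^{|S|}\dim W_{S^c}\big\}.
\end{equation}

Let $\nu=2h\ge4$. Use the first bound if $|S|\ge h$ and the second otherwise. In both cases \eqref{eq:two} is at most $\sigma N^{h-1}R$. Hence $\sigma\ge2^{1-\nu}N^h\ge cD^{d\nu/2}$.

Let $\nu=2h+1$. Use the first bound if $|S|\ge h+1$ and the second otherwise. In both cases \eqref{eq:two} is at most $\sigma N^h$. Hence $\sigma\ge2^{1-\nu}N^hR\ge cD^{d(h+1)-1}$.
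\end{proof}

\subsection{Linear Relations Among Quadrics}
In this subsection $X_1,X_2,X_3$ are arbitrary finite-dimensional complex spaces. Let $U=(U_{12},U_{13},U_{23})$ be a triple of subspaces $U_{ij}\subseteq X_i\otimes X_j$. Sums, intersections and images of triples are taken componentwise, and the dimension of a triple is the sum of its three dimensions. Let
\[
  \mu_U:\ \mathcal M(U):=(U_{12}\otimes X_3)\oplus(U_{13}\otimes X_2)\oplus(X_1\otimes U_{23})\longrightarrow X_1\otimes X_2\otimes X_3
\]
add the three components, and let $\langle U\rangle$ be its image. For a triple $K=(K_1,K_2,K_3)$ of subspaces $K_i\subseteq X_i$, put
\[
  \kappa_U(K)=\sum_{i<j}\dim\big(U_{ij}\cap(K_i\otimes X_j+X_i\otimes K_j)\big).
\]
This is the dimension that $U$ loses when the linear forms in $K$ are set to zero.

The next lemma says that $\mu_U$ has a small kernel unless few linear forms kill many quadrics. The choice of inner product follows Kempf and Ness \cite{KN}. Scaling followed by a trace estimate is the method of the design matrix bounds in \cite{BDWY,DGOS}.

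\begin{lemma}\label{lem:syz}
Let $\tau$ act on each $X_i$ as an automorphism of finite order, and let $U$ be $\tau$-invariant. Let $\Delta>0$, and suppose that $\kappa_U(K)\le\Delta\dim K$ for every $\tau$-invariant $K$. Then
\[
  \dim\ker\mu_U\le6\Delta\dim U .
\]
\end{lemma}

\begin{proof}
\emph{Choice of inner products.} Fix $\tau$-invariant reference inner products on the $X_i$, and a basis of each $U_{ij}$. Consider all triples $g=(g_1,g_2,g_3)$ of $\tau$-invariant inner products whose norms are at most the reference norms. Let $G_{ij}$ be the Gram matrix of the basis of $U_{ij}$ for $g_i\otimes g_j$, and put
\[
  \Psi(g)=\sum_{i<j}\log\det G_{ij}-3\Delta\sum_i\log\det g_i ,
\]
where $\det g_i$ is taken relative to the reference. We claim that $\Psi$ attains its minimum.

Diagonalize the $g_i$ in reference-orthonormal bases consisting of eigenvectors of $\tau$. Write $e^{-w_x}$, with $w_x\ge0$, for the eigenvalue of the basis vector $x$, and put $|w|=\sum_xw_x$. Give the coordinate $x\otimes y$ the weight $w_x+w_y$. By the Cauchy--Binet formula,
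\[
  \det G_{ij}=\sum_B|p_B|^2e^{-w(B)} .
\]
Here $B$ runs over the sets of $\dim U_{ij}$ coordinates, $p_B$ is the corresponding minor of the basis of $U_{ij}$, and $w(B)$ is the total weight.

Scan the coordinates in order of increasing weight, keeping each one that is independent on $U_{ij}$ of those already kept. This gives a set $B_{ij}$ with $p_{B_{ij}}\ne0$. The number of its elements of weight greater than $\theta$ is
\[
  \dim\big(U_{ij}\cap\spn\{x\otimes y:w_x+w_y>\theta\}\big).
\]
Let $K(\theta)$ be the triple spanned by the basis vectors with $w_x>\theta/2$. It is $\tau$-invariant, and so
\[
  \sum_{i<j}w(B_{ij})\le\int_0^\infty\kappa_U(K(\theta))\,d\theta\le\Delta\int_0^\infty\dim K(\theta)\,d\theta=2\Delta|w| .
\]
Thus $\Psi\ge\Delta|w|-C_0$ for all $w\ge0$, where $C_0$ depends only on a lower bound for the absolute values of the nonzero minors in the chosen bases. These minors stay bounded away from zero in nearby bases, and the set of admissible bases is compact. Hence one constant $C_0$ serves for all $g$. The sublevel sets of $\Psi$ are therefore compact, which proves the claim.

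From now on use a minimizer $g$ as the inner product. Let $\Pi_{ij}$ be the orthogonal projection onto $U_{ij}$. Let $\rho_i^j$ be the operator on $X_i$ obtained from it by taking the partial trace over $X_j$, and put $\rho_i=\sum_{j\ne i}\rho_i^j$. These operators are positive semidefinite and commute with $\tau$.

Let $x\in X_i$ be a unit eigenvector of $\tau$. For small $\varepsilon>0$ we may replace the squared norm $\|y\|^2$ on $X_i$ by $\|y\|^2-\varepsilon|\langle x,y\rangle|^2$. The derivative of $\Psi$ at $\varepsilon=0$ is $3\Delta-\langle x,\rho_ix\rangle$, and it must be nonnegative. As $\rho_i$ preserves the eigenspaces of $\tau$, we conclude that $\|\rho_i\|\le3\Delta$.

\emph{The trace estimate.} The map $\mu_U$ is an isometry on each of the three summands. So $\mu_U^*\mu_U=\mathrm{Id}+E$, where $E$ has zero diagonal blocks. The block of $E$ between $U_{12}\otimes X_3$ and $U_{13}\otimes X_2$ has squared Hilbert--Schmidt norm
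\[
  \tr\big((\Pi_{12}\otimes\mathrm{Id}_{X_3})(\Pi_{13}\otimes\mathrm{Id}_{X_2})\big)=\tr(\rho_1^2\rho_1^3),
\]
where the superscripts are indices. The other blocks are analogous. Since $2\tr(\rho_1^2\rho_1^3)\le\tr(\rho_1\rho_1)$, and likewise for $X_2$ and $X_3$, we get
\[
  \|E\|_{\rm HS}^2\le\sum_i\tr(\rho_i\rho_i)\le3\Delta\sum_i\tr\rho_i=6\Delta\dim U .
\]
On $\ker\mu_U$ we have $E=-\mathrm{Id}$, so $\dim\ker\mu_U\le\|E\|^2_{\rm HS}$.
\end{proof}

\subsection{Restoring the Symmetry}

\begin{proof}[Proof of Theorem~\ref{th:three}]
We use the blocks of \S\ref{sec:reduction} with $\nu=3$. Take a scheme with $\sigma$ auxiliary products and put $Q=3\sigma$. By Lemma~\ref{lem:reduction} there is a triple $U$ with $\dim U\le Q$ and $I\subseteq\langle U\rangle$. In particular $Q>0$.

Let $\tau_j$ be the rotation by $2\pi/2^j$, so that $\tau_0=\mathrm{id}$ and $\tau_{j+1}^2=\tau_j$. Choose $\ell=O(\log D)$ with $2^\ell>108L$. All charges in $X_i\otimes X_j$ have absolute value at most $54L$, so a $\tau_\ell$-invariant triple is graded by charge. Put
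\[
  \Delta=4\ell Q/N .
\]

We shall delete variables as we go. At each stage $X_i$ is the span of the remaining variables of block $i$, and $I$ is the part of $X_1\otimes X_2\otimes X_3$ of charge zero. We call $\dim I-\dim(I\cap\langle U\rangle)$ the \emph{defect}. It is initially zero.

\emph{Claim.} Suppose that $U$ is $\tau_j$-invariant and $\dim U\le Q$. After deleting at most $2Q/\Delta$ variables, we can replace $U$ by a $\tau_{j+1}$-invariant triple of dimension at most $Q$, while increasing the defect by at most $12\Delta Q$.

To prove this, write $\tau=\tau_{j+1}$. The triple $U^+=U+\tau U$ is $\tau$-invariant and has dimension at most $2Q$. Choose a $\tau$-invariant $K$ that maximizes $\kappa_{U^+}(K)-\Delta\dim K$. Comparison with $K=0$ gives $\dim K\le2Q/\Delta$.

Choose a complement $X_i'$ of $K_i$ in $X_i$ that is spanned by variables, and delete the other variables. Let $\phi$ be the projection of each $X_i$ onto $X_i'$ along $K_i$, extended to tensor products. It commutes with $\tau$. Put $U'=\phi U$, which is $\tau_j$-invariant, and let $I'\subseteq I$ be the part of $X'_1\otimes X'_2\otimes X'_3$ of charge zero. The map $\phi$ is the identity on $I'$ and sends $\langle U\rangle$ onto $\langle U'\rangle$. Hence
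\[
  I'\cap\langle U\rangle\subseteq I'\cap\langle U'\rangle .
\]
Moreover $I'/(I'\cap\langle U\rangle)$ embeds in $I/(I\cap\langle U\rangle)$. So the defect has not increased.

Let $U^*=U'+\tau U'=\phi U^+$. For every $\tau$-invariant triple $K'$ of subspaces $K_i'\subseteq X_i'$, the maximality of $K$ gives
\[
  \kappa_{U^*}(K')=\kappa_{U^+}(K\oplus K')-\kappa_{U^+}(K)\le\Delta\dim K' .
\]
By Lemma~\ref{lem:syz}, $\dim\ker\mu_{U^*}\le12\Delta Q$.

Now put $U''=U'\cap\tau U'$. This triple is $\tau$-invariant, and
\[
  \mathcal M(U^*)=\mathcal M(U')+\mathcal M(\tau U'),\qquad \mathcal M(U'')=\mathcal M(U')\cap\mathcal M(\tau U').
\]
Write an element of $\ker\mu_{U^*}$ as $u-v$ with $u\in\mathcal M(U')$ and $v\in\mathcal M(\tau U')$, and send it to the class of $\mu_{U^*}(u)$. This is a well-defined surjection
\[
  \ker\mu_{U^*}\longrightarrow\big(\langle U'\rangle\cap\langle\tau U'\rangle\big)\big/\langle U''\rangle .
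\]
The quotient therefore has dimension at most $12\Delta Q$. Since $\tau$ fixes every element of $I'$, we have $I'\cap\langle U'\rangle\subseteq\langle U'\rangle\cap\langle\tau U'\rangle$. Replacing $U'$ by $U''$ thus increases the defect by at most $12\Delta Q$, and the claim follows.

Apply the claim for $j=0,\dots,\ell-1$. At most $2\ell Q/\Delta=N/2$ variables are deleted. Each occurs in at most $NR$ of the original $N^2R$ monomials of $I$, so at the end $\dim I\ge N^2R/2$. The final triple $U$ is graded by charge. Each block has at most $R$ variables of a given charge, so $\dim(I\cap\langle U\rangle)\le QR$. The defect is at most $12\ell\Delta Q$. Altogether,
\[
  \frac{N^2R}{2}\le QR+\frac{48\,\ell^2Q^2}{N}.
\]
Thus either $Q\ge N^2/4$ or $Q\ge N^{3/2}R^{1/2}/(14\ell)$. Since $N=L^d$, $R=L^{d-1}$ and $L=\Theta(D)$, both alternatives give $\sigma\ge cD^{2d-1/2}/\log D$.
\end{proof}

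\end{document}
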